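# A Short Existence Proof for Systems of Quasivariational Inclusions of Type I with Closed Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** One short argument is given for the four systems of quasivariational inclusions of Lin and Tan. Their maximal element theorem is replaced by the connectedness of a line segment, so that a single application of Himmelberg's fixed point theorem suffices. Under their compactness, continuity and quasiconvexity assumptions, the inclusions are solved with closures on the right-hand sides. Their conclusion follows unchanged when these right-hand sides are closed, for instance for compact-valued mappings and closed cones. Their proof also uses this closedness, and an example shows that all four existence theorems are false as printed without it.

2020 Mathematics Subject Classification: 49J53, 47H10, 90C29.

*Keywords*: Quasivariational inclusions, $C$-quasiconvex multivalued mappings, closed preorders, connectedness, fixed points.

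## 1. Introduction

Let $D$ and $K$ be nonempty closed convex sets in real Hausdorff locally convex spaces, and let $C_i$ be a convex cone in a real topological vector space $Y_i$, $i=1,2$. Consider multivalued mappings

$$S:D\times K\to 2^D,\qquad T:D\times K\to 2^K,$$
$$F_1:K\times D\times D\to 2^{Y_1},\qquad F_2:D\times K\times K\to 2^{Y_2}.$$

To treat both indices together, put $D_1=D$, $D_2=K$, $S_1=S$, $S_2=T$ and $P=D\times K$. For $p=(p_1,p_2)=(x,y)\in P$, write $F_1(p,z)$ for $F_1(y,x,z)$ and $F_2(p,z)$ for $F_2(x,y,z)$. The upper and the lower inclusion of type I at $\bar p\in P$ are

$$F_i(\bar p,z)\subset F_i(\bar p,\bar p_i)+C_i\quad\text{for all } z\in S_i(\bar p),\qquad (U_i)$$

$$F_i(\bar p,\bar p_i)\subset F_i(\bar p,z)-C_i\quad\text{for all } z\in S_i(\bar p).\qquad (L_i)$$

Each of the following systems asks for a point $\bar p\in S_1(\bar p)\times S_2(\bar p)$ satisfying two such inclusions.

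System (A): $(U_1)$ and $(U_2)$.

System (B): $(U_1)$ and $(L_2)$.

System (C): $(L_1)$ and $(U_2)$.

System (D): $(L_1)$ and $(L_2)$.

Continuing the work of Tan [1], Lin and Tan [2] stated an existence theorem for System (A) (their Theorem 3.6), with analogues for the other three (their Theorems 3.7–3.9). Their proof uses two results based on Brouwer's theorem. The maximal element theorem of Yannelis and Prabhakar [3] solves the problem with $p$ frozen, and Himmelberg's theorem [4] gives a fixed point of the resulting solution mapping.

Related systems were later studied by Hai and Khanh [5], Lin and Ansari [6] and Inoan [7]. As described in [7], the results of [6] rest on a maximal element theorem for families of mappings. Inoan applies the Kakutani–Fan–Glicksberg theorem on compact domains, and solves the partial problems by a result of KKM type.

The purpose of this paper is to show that the frozen problem needs no such principle. Inclusion is transitive, so it is enough to find a common upper bound for *two* points. The connectedness of the segment joining them supplies one. The argument is indifferent to the direction of the inclusion, and therefore covers all four systems at once. We know of no earlier proof for these systems that proceeds in this way.

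The statement in [2] needs a correction. The proofs of Proposition 3.1 and Theorem 3.6 there treat the sum of a closed set and a closed cone as closed. Example 3.5 below shows that Theorems 3.6–3.9 of [2] are in fact false as printed. Theorem 3.2 keeps their assumptions, adds none, and gives the inclusions with the right-hand sides replaced by their closures. It thus gives the printed conclusions whenever the sums are closed.

The ingredients are classical. Taking a fixed point of a constrained best-reply mapping goes back to Debreu [8] and is also the plan of [2]. The proof that this mapping is closed is the usual argument for Berge's maximum theorem [9]. For the comparison of sets by means of a cone, see Kuroiwa, Tanaka and Ha [10]. Connectedness of segments is a familiar tool in minimax theory; see Wu [11] and Komiya [12]. For single-valued mappings, the quasiconvexity used here is Ferro's proper quasiconvexity [13], and related symmetric problems were treated by Gong [14]. We claim no novelty for the connectedness device itself or for the single-valued case.

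## 2. Preliminaries and Definitions

All cones contain the origin, so a convex cone $C$ satisfies $C+C=C$. The segment joining $z_1$ and $z_2$ is written $[z_1,z_2]$. In this section $Q$ is a topological space, $Y$ is a topological vector space with a convex cone $C$, and mappings have nonempty values. For $A\subset Y$ we have

$$\overline A=\bigcap_V\,(A+V),\tag{1}$$

where $V$ runs over the neighborhoods of the origin. A multivalued mapping is *closed* if its graph is closed, and *compact* if its range has compact closure. The next two definitions agree with those of [2].

**Definition 2.1.** *A mapping $G:Q\to2^Y$ is upper (respectively, lower) $C$-continuous if, for each $q\in Q$ and each neighborhood $V$ of the origin, all $q'$ near $q$ satisfy*

$$G(q')\subset G(q)+V+C\qquad(\textit{respectively, } G(q)\subset G(q')+V-C).$$

*For $C=\{0\}$ the cone is omitted from the name. A mapping that is both upper and lower continuous is called continuous.*

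**Definition 2.2.** *Let $B$ be a convex set. A mapping $G:B\to 2^Y$ is upper (respectively, lower) $C$-quasiconvex if, whenever $z_1,z_2\in B$ and $w\in[z_1,z_2]$, some $j\in\{1,2\}$ satisfies*

$$G(z_j)\subset G(w)+C\qquad(\textit{respectively, } G(w)\subset G(z_j)-C).$$

**Proposition 2.3.** *If $G:Q\to2^Y$ is lower continuous and $H:Q\to 2^Y$ is upper continuous, then the set $\{q\in Q\mid G(q)\subset\overline{H(q)}\}$ is closed.*

*Proof.* Let $q$ lie in the closure of this set, and let $V$ be a neighborhood of the origin. A point $q'$ of the set sufficiently near $q$ gives

$$G(q)\subset G(q')+V\subset H(q')+V+V\subset H(q)+V+V+V.$$

Every neighborhood of the origin contains some $V+V+V$, so (1) yields $G(q)\subset\overline{H(q)}$. ∎

The only external result we need is the following.

**Theorem 2.4.** (Himmelberg [4]) *Let $P$ be a nonempty convex subset of a Hausdorff locally convex space. Let $M:P\to2^P$ be a closed mapping whose values are nonempty, convex and contained in one compact subset of $P$. Then $\bar p\in M(\bar p)$ for some $\bar p\in P$.*

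The theorem is usually stated for upper semicontinuous mappings with closed values. A closed mapping into a compact set has both properties.

## 3. Main Results

We begin with the elementary fact that replaces the maximal element theorem.

**Proposition 3.1.** *Let $B$ be a nonempty compact convex subset of a topological vector space, and let $\preceq$ be a reflexive and transitive relation on $B$. Suppose that the sets $N(z)=\{u\in B\mid z\preceq u\}$ are closed in $B$ and that*

$$[z_1,z_2]\subset N(z_1)\cup N(z_2)\quad\text{for all } z_1,z_2\in B.\tag{2}$$

*Then the set $M=\bigcap_{z\in B}N(z)$ of greatest elements is nonempty and convex.*

*Proof.* The closed sets $N(z_1)$ and $N(z_2)$ cover the connected set $[z_1,z_2]$, and each contains an endpoint. Hence they have a common point $w$, and transitivity gives $N(w)\subset N(z_1)\cap N(z_2)$. By induction, every finite intersection of the sets $N(z)$ contains some $N(w)$, and so is nonempty. Compactness gives $M\ne\emptyset$.

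If $u_1,u_2\in M$, then $[u_1,u_2]\subset N(u_1)\cup N(u_2)\subset M$, by (2) and transitivity. ∎

**Theorem 3.2.** *Let $D,K,Y_i,C_i$ be as in the introduction. Let $S$ and $T$ be compact and continuous, with nonempty closed convex values. For each $i=1,2$, let $F_i$ have nonempty values and satisfy a chosen one of the following conditions:*

(u) *$F_i$ is upper $C_i$-continuous and lower $(-C_i)$-continuous, and $F_i(p,\cdot)$ is upper $C_i$-quasiconvex for each $p\in P$;*

(l) *$F_i$ is lower $C_i$-continuous and upper $(-C_i)$-continuous, and $F_i(p,\cdot)$ is lower $C_i$-quasiconvex for each $p\in P$.*

*Then there is $\bar p\in S_1(\bar p)\times S_2(\bar p)$ such that, for $i=1,2$ and all $z\in S_i(\bar p)$,*

$$F_i(\bar p,z)\subset\overline{F_i(\bar p,\bar p_i)+C_i}\quad\text{in case (u)},\tag{3}$$

$$F_i(\bar p,\bar p_i)\subset\overline{F_i(\bar p,z)-C_i}\quad\text{in case (l)}.\tag{4}$$

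*Proof.* Fix $i$. Put $A=F_i+C_i$ in case (u), and $A=F_i-C_i$ in case (l). Since $C_i+C_i=C_i$, the continuity assumptions say in both cases that $A$ is continuous. For $p\in P$ and $z,u\in D_i$, define

$$z\preceq_p u\iff
\begin{cases}
\overline{A(p,z)}\subset\overline{A(p,u)}&\text{in case (u)},\\[2pt]
\overline{A(p,u)}\subset\overline{A(p,z)}&\text{in case (l)},
\end{cases}$$

$$M_i(p)=\{u\in S_i(p)\mid z\preceq_p u\ \text{ for all } z\in S_i(p)\}.$$

Each $\preceq_p$ is reflexive and transitive, and quasiconvexity gives (2). The set

$$R=\{(p,z,u)\in P\times D_i\times D_i\mid z\preceq_p u\}$$

is closed, by Proposition 2.3 applied to $A(p,z)$ and $A(p,u)$ as mappings of $(p,z,u)$. Since $S_i(p)$ is nonempty, compact and convex, Proposition 3.1 shows that $M_i(p)$ is nonempty and convex.

To see that $M_i$ is closed, take $(p,u)\in P\times D_i$ with $u\notin M_i(p)$. If $u\notin S_i(p)$, the same holds near $(p,u)$, by Proposition 2.3 with $G(p,u)=\{u\}$ and $H(p,u)=S_i(p)$. Otherwise $(p,z,u)\notin R$ for some $z\in S_i(p)$. As $R$ is closed, there is a neighborhood $V$ of the origin such that $(p',z',u')\notin R$ for all $z'\in(z-V)\cap D_i$ and all $(p',u')$ near $(p,u)$. For $p'$ near $p$, lower continuity gives $z\in S_i(p')+V$, so $S_i(p')$ contains such a point $z'$. In either case, $u'\notin M_i(p')$ for all $(p',u')$ near $(p,u)$.

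Thus $M(p)=M_1(p)\times M_2(p)$ defines a closed mapping with nonempty convex values in the compact set $\overline{S(P)}\times\overline{T(P)}\subset P$. Theorem 2.4 gives $\bar p\in M(\bar p)$. Hence $\bar p_i\in S_i(\bar p)$ and $z\preceq_{\bar p}\bar p_i$ for all $z\in S_i(\bar p)$. Since $0\in C_i$, this yields (3) or (4). ∎

The choices (u, u), (u, l), (l, u) and (l, l) cover the assumptions of Theorems 3.6, 3.7, 3.8 and 3.9 of [2], and correspond to Systems (A), (B), (C) and (D). Those theorems also require $Y_i$ to be Hausdorff and locally convex, and $C_i$ and the values of $F_i$ to be closed. None of this was used above.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, suppose that for each $i$ and each $p\in P$ the following sets are closed:*

1) *$F_i(p,p_i)+C_i$, in case* (u);
2) *$F_i(p,z)-C_i$ for all $z\in S_i(p)$, in case* (l).

*Then the corresponding System (A), (B), (C) or (D) has a solution. In particular, this is so if the cones $C_i$ are closed and the mappings $F_i$ have compact values.*

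*Proof.* The closures in (3) and (4) can be dropped, which gives $(U_i)$ and $(L_i)$, respectively. For the last assertion, the sum of a compact set and a closed set is closed. ∎

The application to quasi-equilibrium problems in [2, Corollary 3.12] needs no assumption on the sums.

**Corollary 3.4.** *Under the assumptions of Theorem 3.2, with* (u) *for both indices, let $C_i$ be closed and let $F_i(p,p_i)\subset C_i$ for all $p\in P$ and $i=1,2$. Then there is $\bar p\in S_1(\bar p)\times S_2(\bar p)$ with*

$$F_i(\bar p,z)\subset C_i\quad\text{for all } z\in S_i(\bar p),\ i=1,2.$$

*Proof.* The right-hand side of (3) lies in $\overline{C_i+C_i}=C_i$. ∎

Finally, we show that closed values and closed cones do not allow the closures in Theorem 3.2 to be removed.

**Example 3.5.** Take $D=K=[0,1]$, $S=T\equiv[0,1]$, $Y_1=Y_2=\mathbb R^2$ and $C_1=C_2=C=\mathbb R^2_+$. Let $F_2\equiv\{0\}$, which satisfies both (u) and (l). For $s\in\mathbb R$, the set

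$$E(s)=\{(a,-1/a)\mid a>0\}\cup\{(0,s)\}$$

is closed, and

$$E(s)+C=\big((0,\infty)\times\mathbb R\big)\cup\big(\{0\}\times[s,\infty)\big).$$

All these sums have the closure $[0,\infty)\times\mathbb R$. Therefore, for all $s,t\in\mathbb R$ and every neighborhood $V$ of the origin,

$$E(s)\subset E(t)+V+C,\tag{5}$$

while

$$E(s)\subset E(t)+C\iff t\le s.\tag{6}$$

Put $g(0)=1$ and $g(z)=z$ for $0<z\le1$. The sublevel sets of $g$ are intervals, so $g$ is quasiconvex. It does not attain its infimum.

For Systems (A) and (B), let $F_1(p,z)=E(g(z))$. The continuity requirements of (u) follow from (5). By (6),

$$F_1(p,z)\subset F_1(p,w)+C\iff g(w)\le g(z).$$

So $F_1(p,\cdot)$ is upper $C$-quasiconvex, and $(U_1)$ would make $\bar p_1$ a minimizer of $g$.

For Systems (C) and (D), let $F_1(p,z)=-E(-g(z))$. The continuity requirements of (l) follow from (5) by a change of sign. By (6),

$$F_1(p,w)\subset F_1(p,z)-C\iff g(w)\le g(z).$$

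So $F_1(p,\cdot)$ is lower $C$-quasiconvex, and $(L_1)$ would again make $\bar p_1$ a minimizer of $g$.

In each of the four cases, every printed assumption of the corresponding theorem of [2] holds, and the system has no solution.

*Remark.* The one remaining use of a fixed point principle is inherent in the statement. With $D$ a Euclidean ball, $K$ a point, $F_i\equiv\{0\}$ and $S$ single-valued, Theorem 3.2 is Brouwer's theorem.
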